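\documentclass[onecolumn,amsmath,amssymb,aps]{revtex4-2}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{claim}{Claim}
\newcommand{\mg}{\mathcal G}
\newcommand{\me}{\mathcal E}
\newcommand{\mv}{\mathcal V}
\newcommand{\bigo}{\mathcal O}

\begin{document}

\title{Exact inference for networks with bounded loops:\\
How far the neighborhoods-intersections-based method can be improved}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
On a network that fulfills a loop bound $r$, the NIB-method performs exact inference in time about $|X|^b$, where $X$ is the alphabet and $b$ is the size of the largest neighborhoods intersection. The method was introduced as optimal among algorithms with single variable messages. We determine here how much can be gained without that restriction. Let $r\ge1$, let $\Delta\ge3$ bound the degrees, and set $q=\Delta-1$, $D=\lfloor r/2\rfloor+1$ and $w=\max\{b^2/q^D,\,b/q^{\lfloor D/2\rfloor}\}$. We show that, on every such network with $w\ge2$, computing the partition function by additions and multiplications alone takes $|X|^{\Omega(w/\log w)}$ steps. Under the randomized exponential time hypothesis, a similar bound holds for arbitrary algorithms on efficiently constructible sequences of binary networks. We then construct networks on which the exponent $b$ can be lowered to $w$, up to a constant factor if $r$ is fixed and up to a power of $\log w$ if $\Delta$ is fixed. For fixed degree, this gives a threshold at $b\approx q^{r/4}$: up to that size inference may take linear time, and beyond it the size of an intersection alone forces a large cost. Lastly, we extend the lower bounds to $(r_0,r_1)$ locally dense and globally sparse networks with $r_1\ge r_0\ge1$, and we answer a question of Pineda-Villavicencio and Wood on graphs of small diameter that exclude a clique minor.
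\end{abstract}

\maketitle

\section{Introduction}

Belief propagation (BP) is exact on trees, and much effort has gone into extending it to networks with short loops. The \textbf{KCN-method} \cite{cantwell,kirkley} does so by summing over a neighborhood $N_i$ of each node $i$, which collects the cycles through $i$ of length at most $r+2$. Hack \cite{hack} observed that it suffices to sum over the intersections $N_i\cap N_j$. The resulting \textbf{NIB-method} is exact whenever the loop bound $r$ is fulfilled, and its cost is exponential in the size $b$ of the largest intersection.

According to \cite[Claim 4]{hack}, this cost is minimal among the exact single variable BP algorithms, which sum over whole subnetworks and exchange functions of one variable. Other algorithms, like variable elimination \cite{dechter}, can be much faster. This leaves open whether a large intersection reflects a real difficulty of the network. The loop bound matters here: it forces all the nodes of an intersection to be close to each other, so a very large intersection with small degrees has to be highly entangled.

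We make this quantitative in both directions. From $b$, $r$ and the maximal degree we define a number $w$, and we prove that $w$ is, up to lower order factors, the smallest exponent to which $b$ can be reduced. The lower bound applies to each network individually. It is unconditional for algorithms that only add and multiply, and it extends to arbitrary algorithms, on efficiently constructible sequences of networks, under the randomized exponential time hypothesis. The matching examples come from two constructions, one for large degrees and one for fixed degree.

The closest earlier results concern the degree-diameter problem. Pineda-Villavicencio and Wood \cite{pvw} found the largest order of a graph with given diameter and treewidth, up to a constant, when the degree is large compared to the treewidth. Dinitz, Schapira and Shahaf \cite{dss} showed that large regular graphs of small diameter expand. We build on both works, and compare them to our results in Section \ref{sec: comparison}.

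\subsection{Outline}

Section \ref{sec: networks} fixes the notation, and Section \ref{sec: nib} describes the subnetworks over which the NIB-method sums. Section \ref{sec: resources} introduces our model of computation. We state the lower bounds in Section \ref{sec: lower} and the matching constructions in Section \ref{sec: tight}. Section \ref{sec: ldgs} deals with locally dense and globally sparse networks. The proofs are in the appendices.

\section{Networks}
\label{sec: networks}

A \textbf{network} is a connected simple graph $\mg=(\mv,\me)$ with at least one edge. Each node carries a variable in a finite set $X$ with $|X|\ge2$, and each edge carries a \textbf{factor} $f_{i,j}:X\times X\to\mathbb R_{\ge0}$. The \textbf{partition function} is
\begin{equation*}
Z\equiv\sum_{x\in X^{\mv}}\ \prod_{(i,j)\in\me}f_{i,j}(x_i,x_j).
\end{equation*}
If $Z>0$, the summands define a probability distribution, whose single node marginals we denote by $p_i$.

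We use standard graph terminology \cite{diestel}. A \textbf{block} is a maximal $2$-connected subgraph or a bridge. In a $2$-connected graph, any two edges lie on a common cycle, and hence so do any node and any edge. We write $\tau(\mg)$ for the treewidth plus one, that is, the least possible size of the largest bag in a tree decomposition. A graph $H$ is a \textbf{minor} of $\mg$ if there are disjoint connected \textbf{branch sets} $T_a\subseteq\mv$, one for each node $a$ of $H$, such that adjacent nodes have adjacent branch sets.

Throughout, $\Delta\ge3$ bounds the degrees, $r\ge1$ is an integer, and
\begin{equation*}
q\equiv\Delta-1,\qquad D\equiv\lfloor r/2\rfloor+1 .
\end{equation*}
The letter $C$ denotes absolute constants, and $C_\Delta$ constants that depend only on $\Delta$.

\section{The regions of the NIB-method}
\label{sec: nib}

We call a cycle \textbf{short} if it has at most $r+2$ edges. The following notions are taken from \cite{kirkley,hack}:
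\begin{itemize}
\item the \textbf{primary neighborhood} $N_i=N_i^{(r)}$ is the union of the edges at $i$ and the short cycles through $i$;
\item the \textbf{neighborhoods intersections} are the subgraphs $N_i\cap N_j$ with $j\in N_i\setminus\{i\}$;
\item the loop bound $r$ is \textbf{fulfilled} if, for each $i$, every cycle through $i$ is contained in $N_i$.
\end{itemize}
A fulfilled loop bound does not limit the length of the cycles. For instance, complete graphs fulfill $r=1$. We add one definition:
\begin{itemize}
\item an \textbf{$r$-region} is either a single edge or a connected graph that contains a cycle and in which every node and every edge lie on a common short cycle.
\end{itemize}
An $r$-region has diameter at most $D$.

The loop bound is fulfilled if and only if all blocks are $r$-regions. Sufficiency is clear. For necessity, take a node $i$ and an edge $e$ in a $2$-connected block. They lie on some cycle, so $e\in N_i$. This gives a short cycle through both if $i$ is not an end of $e$. If it is, we apply the same argument to a node of the block that is not.

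In this case $N_i$ is the union of the blocks at $i$. Since blocks are arranged in a tree, the neighborhoods intersections are exactly the blocks. The NIB-method sends a message from each intersection $B$ to each of its nodes,
\begin{equation}
\label{eq: nib}
m_{B\to i}(x_i)\propto\sum_{x_{B\setminus\{i\}}}\ \prod_{e\in B}f_e\prod_{k\in B\setminus\{i\}}\ \prod_{B'\ni k,\ B'\ne B}m_{B'\to k}(x_k),
\end{equation}
and infers $p_i\propto\prod_{B\ni i}m_{B\to i}$. Up to a factor polynomial in $|\mv|$, its time complexity is $|X|^b$, where $b$ is the number of nodes of the largest intersection.

\section{Computational resources in exact inference}
\label{sec: resources}

A \textbf{sum-product algorithm} for $\mg$ is a circuit of binary additions and multiplications that computes the polynomial $Z$ from the entries of the factors and positive constants. Its \textbf{cost} is its number of gates, inputs included. Variable elimination, cutset conditioning and tensor contraction are of this kind. So are the junction tree algorithm and the exact NIB-method, when unnormalized messages are collected at a root. Messages may depend on any number of variables.

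\begin{claim}[Optimal sum-product cost]
\label{claim: cost}
The least cost of a sum-product algorithm for $\mg$ lies between $|X|^{\tau(\mg)}$ and $C|\me|\,|X|^{\tau(\mg)}$.
\end{claim}

This is not new in substance. The upper bound is variable elimination \cite{dechter}. The lower bound follows from the parse tree method of Jerrum and Snir \cite{jerrum}, as applied to homomorphism polynomials in \cite{komarath}. We include the argument in Appendix \ref{app: cost} because we need it without constants that depend on $\mg$.

Thus, the NIB-method has exponent $b$, the best sum-product algorithm has exponent $\tau\le b$, and our task is to find how far apart the two can be.

\section{A lower bound for every network}
\label{sec: lower}

To an $r$-region with $b$ nodes we associate its \textbf{effective size} $w$ and, provided $w\ge1$, two further quantities:
\begin{equation}
\label{eq: w}
w\equiv\max\left\{\frac{b^2}{q^D},\ \frac{b}{q^{\lfloor D/2\rfloor}}\right\},\qquad
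\lambda\equiv1+\log_qw,\qquad
\kappa\equiv2^{-17}\frac{w}{\lambda^2}.
\end{equation}

\begin{claim}[Large regions are hard]
\label{claim: lower}
Let $\mg$ have degrees at most $\Delta$ and contain an $r$-region $B$ with $b$ nodes. Then $b\le4q^{\lceil r/2\rceil}$. Moreover, if $w\ge1$, the following hold:
\begin{itemize}
\item[(a)] We have $\tau(\mg)\ge w/(108\lambda)$. Hence, every sum-product algorithm for $\mg$ costs at least $|X|^{w/(108\lambda)}$.
\item[(b)] Every graph with at most $\kappa$ nodes and all degrees in $\{1,2,3\}$ is a minor of $B$. Its branch sets can be found in expected time polynomial in $b$.
\end{itemize}
Both (a) and (b) remain true if $B$ is any subgraph of diameter at most $D$.
\end{claim}

We prove Claim \ref{claim: lower} in Appendix \ref{app: lower}. Note that $w\le16q^D$, so $\lambda\le D+5$ is bounded whenever $r$ is fixed.

Part (b) allows us to write an arbitrary sparse problem into the factors of $B$, and this takes us beyond sum-product algorithms. The \textbf{randomized exponential time hypothesis} (rETH) states that, for some $\varepsilon>0$, no bounded-error algorithm solves 3-SAT on $n$ variables in time $\bigo(2^{\varepsilon n})$. It implies that the independence number of graphs with $k$ nodes and degrees at most $3$ cannot be computed in time $2^{o(k)}$ by such an algorithm \cite{ipz,johnson}. We count reading the input as part of the running time.

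\begin{claim}[Arbitrary algorithms]
\label{claim: eth}
Assume rETH and let $X=\{0,1\}$. For each $k\ge1$, let $\mg_k$ be a network containing a region $B_k$ with $\kappa\ge k$, where $\Delta$ and $r$ may depend on $k$. Suppose that $\mg_k$ and $B_k$ can be computed from $k$ in time polynomial in the size of $\mg_k$. Then no algorithm, given factors on $\mg_k$ with $Z>0$, does either of the following in time $2^{o(k)}$:
\begin{itemize}
\item approximate $Z$ within a factor of $2$;
\item approximate all marginals $p_i$ within an additive error of $1/4$.
\end{itemize}
This holds even if the factors outside $B_k$ equal $1$ and the others have integer entries of $\bigo(k)$ bits.
\end{claim}

We prove Claim \ref{claim: eth} in Appendix \ref{app: eth}.

\section{Networks that attain the lower bound}
\label{sec: tight}

\subsection{The size-complexity trade-off}

Let us begin with an example. Take two complete binary trees of depth $5$, identify their corresponding leaves, and join their roots by an edge. This is an $18$-region with $94$ nodes, degrees at most $3$, and $\tau=3$ (see Appendix \ref{app: trees}). For $|X|=2$, the NIB-method sums $2^{94}$ terms, whereas variable elimination only needs tables with $8$ entries.

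To find how far such examples go, let $b_{\max}(\Delta,r,t)$ be the largest number of nodes of an $r$-region with degrees at most $\Delta$ and $\tau\le t$. Define
\begin{equation*}
F\equiv\min\left\{q^{\lceil r/2\rceil},\ \sqrt{t\,q^D},\ t\,q^{\lfloor D/2\rfloor}\right\},\qquad
\theta\equiv1+\min\{D,\log_qt\}.
\end{equation*}
In words, $F$ is the largest real $b\le q^{\lceil r/2\rceil}$ whose effective size is at most $t$.

\begin{claim}[The trade-off]
\label{claim: tight}
For all integers $\Delta\ge3$, $r\ge1$ and $t\ge4$,
\begin{equation*}
\frac{F}{\Lambda}\le b_{\max}(\Delta,r,t)\le C\theta F,
\qquad\text{where }\Lambda\equiv\min\left\{C^{\theta},\ (\log_2t)^{C_\Delta}\right\}.
\end{equation*}
\end{claim}

We prove Claim \ref{claim: tight} in Appendix \ref{app: tight}. It determines $b_{\max}$ up to a constant factor for fixed $r$, and up to a power of $\log t$ for fixed $\Delta$. It also gives
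\begin{equation*}
b_{\max}(\Delta,r,t)=F\,t^{o(1)}\quad\text{as }t\to\infty,\text{ uniformly in }\Delta\text{ and }r.
\end{equation*}
Indeed, given $\varepsilon>0$, we have $C^\theta\le Ct^\varepsilon$ for all but finitely many $\Delta$, and the second term in $\Lambda$ covers the remaining ones.

If $t$ does not exceed the effective size of $b=q^{\lceil r/2\rceil}$, the extremal regions have $\tau\le t\le\Lambda^2w$. In this sense, the exponent $w$ in Claim \ref{claim: lower} cannot be improved. For fixed degree, we can list all possible combinations of the two exponents.

\begin{claim}[The square-root threshold]
\label{claim: triangle}
Fix $\Delta\ge3$. There is a sequence of networks with degrees at most $\Delta$, the $r$-th of which fulfills the loop bound $r$, such that $b=q^{\beta D+o(D)}$ and $\tau=q^{\gamma D+o(D)}$, if and only if
\begin{equation*}
\max\{0,\,2\beta-1\}\le\gamma\le\beta\le1 .
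\end{equation*}
\end{claim}

We prove Claim \ref{claim: triangle} in Appendix \ref{app: consequences}. The threshold $\beta=1/2$ corresponds to $b\approx q^{r/4}$, the square root of the largest possible size. At $\beta=1$, the exponent of the NIB-method is optimal up to a factor $b^{o(1)}$, and every sum-product algorithm is doubly exponential in $r$.

For fixed $r$ and growing degree, the parity of $r$ matters. If $r$ is odd, every region with $b=\Theta(q^{\lceil r/2\rceil})$ has $\tau=\Theta(b)$, by Claim \ref{claim: lower}. If $r$ is even, some regions of that size have $\tau=\bigo(b/q)$, by Claim \ref{claim: tight} with $t=4q^{D-2}$.

\subsection{Comparison to earlier bounds}
\label{sec: comparison}

For graphs of diameter $D$ and treewidth $t$, the largest order was shown in \cite[Theorem 12 and Proposition 13]{pvw} to be $\Theta(tq^{(D-1)/2})$ if $D$ is odd and $\Delta\ge Ct$, and $\Theta(\sqrt{tq^D})$ if $D$ is even and $\Delta\ge C\sqrt t$. For fixed $\Delta$, the upper bound there grows linearly with $t$, and the constructions only cover bounded $t$. The expansion bound in \cite[Theorem 4.3]{dss} gives $\tau=\Omega(b^2/(Dq^D))$ for regular graphs. Claim \ref{claim: lower}(a) refines that path count so that the loss depends on $w$ and $q$ alone. Our constructions cover all values of $\Delta$, $r$ and $t$, and they satisfy the loop bound, which is stronger than a bound on the diameter.

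Conditional lower bounds for prescribed families of graphs are also known in terms of treewidth. They are superpolynomial for binary variables \cite{csh}, and nearly tight for growing alphabets \cite{marx}. Claim \ref{claim: eth} obtains an exponent nearly linear in $w$ for binary variables. It rests on Claim \ref{claim: lower}(b), an analogue of the fact that expanders contain all small sparse graphs as minors \cite{kleinberg,krivelevich}, although regions need not be expanders.

Claim \ref{claim: lower}(b) also has a purely combinatorial consequence. It is shown in \cite[Section 4]{pvw} that, for $\Delta\gg p$, a graph of diameter $D$ without a $K_p$ minor has at most $4D(Cp\sqrt{\log p})^D\Delta^{\lfloor D/2\rfloor}$ nodes. Improving the prefactor is posed there as an open problem.

\begin{claim}[Excluded clique minors]
\label{claim: minors}
Let $p\ge4$ and $D\ge1$, and set $P\equiv p\,(1+\log_qp)$. A graph with degrees at most $\Delta$, diameter at most $D$ and no $K_p$ minor has at most
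\begin{equation*}
C\min\left\{P\,q^{D/2},\ P^2q^{\lfloor D/2\rfloor}\right\}
\end{equation*}
nodes. Some such graph has at least $\min\{q^D,\,p\,q^{D/2}\}/(\log_2p)^{C_\Delta}$ nodes.
\end{claim}

We prove Claim \ref{claim: minors} in Appendix \ref{app: consequences}. For $\Delta\ge p$, the prefactor becomes $\bigo(p)$ if $D$ is even and $\bigo(p^2)$ if $D$ is odd. For fixed $\Delta$, the largest order is determined up to a power of $\log p$, since it never exceeds $3q^D$. For even $D$, the existence of some prefactor independent of $D$ also follows from the ball covering theorem in \cite{bousquet}.

\section{$r$-unbounded loops: Locally dense and globally sparse networks}
\label{sec: ldgs}

In \cite{hack}, a network is called \textbf{$(r_0,r_1)$ locally dense and globally sparse} (LDGS) if $N_i^{(r_0)}=N_i^{(r_0+r_1)}\subsetneq\mg$ for all $i$, where $r_0\ll r_1$. The NIB-method is then only approximate, and its optimality is suggested there without proof. Our lower bounds carry over as soon as $r_1\ge r_0\ge1$.

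\begin{claim}[LDGS networks]
\label{claim: ldgs}
Suppose that $N_i^{(r)}=N_i^{(2r)}$ for all $i\in\mv$. Then every neighborhoods intersection is an $r$-region, and two different ones share at most one node. If $Z>0$ and all factors outside one intersection equal $1$, the marginals of the $r$-NIB-method are exact.
\end{claim}

We prove Claim \ref{claim: ldgs} in Appendix \ref{app: ldgs}. Hence, Claims \ref{claim: lower} and \ref{claim: eth} apply to the intersections of these networks. Since the NIB-method is exact on the instances in Claim \ref{claim: eth}, that claim also bounds the time of any algorithm that merely reproduces the NIB marginals within $1/4$.

\section{Conclusion}

We have compared the exponent $b$ of the NIB-method to that of algorithms with unrestricted messages:
\begin{itemize}
\item If the loop bound is fulfilled, then:
\begin{itemize}
\item on each network with $w\ge2$, every sum-product algorithm has exponent $\Omega(w/\log w)$;
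\item on suitable networks, variable elimination has exponent $w^{1+o(1)}$;
\item under rETH, a similar lower bound holds for arbitrary algorithms on efficiently constructible sequences of binary networks.
\end{itemize}
\item If the network is LDGS with $r_1\ge r_0\ge1$, then the same lower bounds hold, and the conditional one extends to reproducing the NIB marginals.
\end{itemize}
We have not determined the exact power of the logarithm for fixed degree. Removing it from the lower bound in Claim \ref{claim: tight} would, for $t=q^D$, give graphs of fixed degree and diameter $D$ with $\Omega(q^D)$ nodes, which is more than random regular graphs achieve \cite{bollobas}. We also leave open the exact dependence on $p$ in Claim \ref{claim: minors} for large degrees.

\appendix

\section{Sum-product algorithms: Proof of Claim \ref{claim: cost}}
\label{app: cost}

We prove the lower bound. We may assume that every gate feeds into the output. Since there are no cancellations, each gate $g$ has a monomial $\mu_g$ such that $\mu_g\nu$ is a monomial of $Z$ for every monomial $\nu$ of $g$. A monomial of $Z$ contains one entry of each factor, and these entries agree on shared nodes. Hence, all monomials of $g$ involve the same set of edges $\me_g$. They also assign the same values to the \textbf{boundary} of $g$, the set of nodes that meet both $\me_g$ and $\me\setminus\me_g$.

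We give each gate a bag. For an entry of a factor, it consists of the two ends of the edge. For an addition, it is the boundary of the gate. For a multiplication, it is the union of the boundaries of its two inputs. In each case the gate determines a value for every node in its bag.

Given $x\in X^\mv$, we trace the monomial of $x$ back from the output, following one suitable input of each addition and both inputs of each multiplication. Dropping the gates with $\me_g=\emptyset$, we get a tree whose leaves correspond to the edges of $\mg$. The bags containing a node $v$ are exactly those on the smallest subtree that contains the leaves of the edges at $v$. We thus have a tree decomposition, so some bag has at least $\tau(\mg)$ nodes. We charge $x$ to the gate of such a bag.

Since $x$ agrees with the values determined by this gate, each gate is charged at most $|X|^{|\mv|-\tau(\mg)}$ times. Hence, there are at least $|X|^{\tau(\mg)}$ gates.

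\section{The lower bounds}

\subsection{Proof of Claim \ref{claim: lower}}
\label{app: lower}

All distances are taken within $B$. A ball of radius $i$ has at most $1+(q+1)(q^i-1)/(q-1)\le3q^i$ nodes.

We first bound $b$. If $r$ is odd, then $b\le3q^D$ and $D=\lceil r/2\rceil$. Let $r$ be even, so that $r+2=2D$ and $D\ge2$. Take a node $v$ of minimal degree $\delta$ in $B$. No edge joins two nodes at distance $D$ from $v$, since a cycle through $v$ and such an edge has length at least $2D+1$. Thus, each node at distance $D$ has at least $\delta$ neighbors at distance $D-1$. There are at most $\delta q^{D-2}$ nodes at distance $D-1$, each with at most $q$ neighbors at distance $D$. Hence, at most $q^{D-1}$ nodes are at distance $D$, and $b\le4q^{D-1}=4q^{\lceil r/2\rceil}$.

From now on we only use that $B$ has diameter at most $D$ and that $w\ge1$. Fix a shortest path $P(u,v)$ for each ordered pair of nodes. Let $u,v$ be independent and uniform, and let $z_i$ be the node of $P(u,v)$ at distance $i$ from $u$, if there is one. The event $z_i=s$ forces $u$ to be within distance $i$ of $s$, and $v$ within distance $D-i$. Therefore, for $0\le i\le D$,
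\begin{equation*}
\Pr[z_i=s]\le\pi_i\equiv\min\{1,3q^i/b\}\,\min\{1,3q^{D-i}/b\}.
\end{equation*}
Put $j=\lfloor D/2\rfloor-\min\{i,D-i\}\ge0$, and note that each $j$ arises from at most two values of $i$. We have $\pi_i\le9q^D/b^2$ and $\pi_i\le3q^{\lfloor D/2\rfloor-j}/b$. Since $w\ge1$ implies $b\ge q^{\lfloor D/2\rfloor}$, we get $\pi_i\le9\min\{1/w,\,q^{-j}\}$. At most $\lambda$ values of $j$ are smaller than $\log_qw$, and the others contribute a geometric series. Hence,
\begin{equation}
\label{eq: sums}
\sum_i\pi_i\le\frac{18(\lambda+2)}{w}\le\frac{54\lambda}{w},\qquad
\sum_i\sqrt{\pi_i}\le\frac{6(\lambda+3.5)}{\sqrt w}\le\frac{27\lambda}{\sqrt w}.
\end{equation}

To prove (a), recall that there is a set $S$ of at most $\tau(B)$ nodes such that every component of $B-S$ has at most $b/2$ nodes \cite{rs}. The random path meets $S$ with probability at least $1/2$. By \eqref{eq: sums}, this probability is at most $54\lambda|S|/w$. Thus, $\tau(\mg)\ge\tau(B)\ge w/(108\lambda)$.

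To prove (b), we route the edges of the minor along random paths, in the spirit of the flow-based embeddings in \cite{marx}. For two independent random paths, with nodes $z_i$ and $z'_l$, we have $\Pr[z_i=z'_l]\le\min\{\pi_i,\pi_l\}\le\sqrt{\pi_i\pi_l}$. By \eqref{eq: sums}, they meet with probability at most $729\lambda^2/w$.

Let $H$ have $k\le\kappa$ nodes and degrees in $\{1,2,3\}$. Let $H'$ arise by replacing each edge $a_1a_2$ with a path $a_1a_1'a_2'a_2$, so that $H'$ has at most $9k/2$ edges. Map the nodes of $H'$ to $B$ independently and uniformly. Orient the edges of $H'$ arbitrarily, and assign to each the path $P$ between the images of its ends.

For each pair of edges of $H'$ without a common end, consider the event that their paths meet. It has probability at most $729\lambda^2/w$ and depends on four nodes of $H'$. Each node is involved in at most $3\cdot9k/2$ events, so each event shares a node with at most $54k$ events, itself included. Since
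\begin{equation*}
\mathrm e\cdot54k\cdot729\lambda^2/w\le\mathrm e\cdot54\cdot729\cdot2^{-17}<1,
\end{equation*}
the Lov\'asz local lemma provides a map for which no event occurs. The algorithm in \cite{moser} finds one in expected polynomial time.

For a node $a$ of $H$, let $T_a$ be the union of the paths assigned to the edges of $H'$ at $a$. These sets are connected and pairwise disjoint. The path assigned to a middle edge $a_1'a_2'$ runs from $T_{a_1}$ to $T_{a_2}$. It avoids all other sets $T_a$ and the paths of all other middle edges. We take a minimal subpath from $T_{a_1}$ to $T_{a_2}$ and add its interior to $T_{a_1}$. Doing so for every edge of $H$ yields the branch sets.

\subsection{Proof of Claim \ref{claim: eth}}
\label{app: eth}

Suppose such an algorithm exists. As it reads its input, $\mg_k$ has size $2^{o(k)}$. Let $H$ have at most $k$ nodes and degrees at most $3$. We may assume it has no isolated nodes. We construct $\mg_k$ and find branch sets for $H$ in $B_k$ by Claim \ref{claim: lower}(b), in expected time $2^{o(k)}$.

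We place equality constraints on a spanning tree of each branch set. For each edge of $H$, we place the factor $1-x_ix_j$ on one edge of $B_k$ between the two branch sets. All other factors equal $1$. Lastly, we pick a node $i$ in each branch set and multiply the factor of one edge of $B_k$ at $i$ by $\zeta^{x_i}$, where $\zeta=2^{2k+3}$. If $n'$ nodes lie outside the branch sets, then
\begin{equation*}
Z=2^{n'}\sum_{I\text{ independent in }H}\zeta^{|I|}.
\end{equation*}

Let $\alpha$ be the independence number of $H$. We have $\zeta^\alpha\le2^{-n'}Z\le2^k\zeta^\alpha$, so an approximation of $Z$ within a factor of $2$ determines $\alpha$.

Suppose instead that we can approximate marginals. We fix the values of the branch sets one at a time. Each time, we choose a value whose estimated probability is at least $1/2$, and impose it by setting entries of a factor in $B_k$ to zero. Each choice has conditional probability at least $1/4$. The resulting independent set thus has probability at least $4^{-k}$ in the original model. A set with fewer than $\alpha$ nodes has probability at most $1/\zeta<4^{-k}$, so ours has $\alpha$ nodes.

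In both cases we compute $\alpha$ in time $2^{o(k)}$ with bounded error, which contradicts rETH.

\section{The trade-off: Proof of Claim \ref{claim: tight}}
\label{app: tight}

For the upper bound, take a region with $\tau\le t$. If $w\ge1$, Claim \ref{claim: lower} gives $w\le108t\lambda$. As $\lambda\le C\sqrt w$, this implies $w\le Ct^2$. Together with $\lambda\le D+5$, we get $\lambda\le C\theta$. Hence, $w\le C\theta t$, which also holds if $w<1$. Combining this with $b\le4q^{\lceil r/2\rceil}$ gives $b\le C\theta F$.

For the lower bound, we build a small core with short cycles and attach large pieces of treewidth two to it.

\subsection{Double trees}
\label{app: trees}

Take a rooted tree with all leaves at depth $h\ge1$, in which the root has $a\ge1$ children and all other inner nodes have $q$. The \textbf{double tree} of depth $h$ and root degree $a$ consists of two copies of this tree, with corresponding leaves identified. Each of its $aq^{h-1}$ leaves determines a path of length $2h$ between the roots, which we call a \textbf{meridian}. Every node and every edge lies on a meridian.

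To \textbf{attach} a double tree to an edge $\rho$, we identify its roots with the ends of $\rho$, and keep $\rho$. The double tree together with $\rho$ is series-parallel, so it has treewidth two. As it is glued along an edge, attaching it raises $\tau$ to at most $\max\{\tau,3\}$ and creates no $K_p$ minor with $p\ge4$.

Any node $v$ and edge $e$ of a double tree together with $\rho$ lie on a cycle of length at most $4h$. Indeed, if $e=\rho$, or if some meridian contains both, we close a meridian with $\rho$. Otherwise, take a meridian through $v$ and one through $e$. They share an initial and a final segment and are disjoint in between, and the cycle they form there contains $v$ and $e$.

\begin{claim}[Attaching double trees]
\label{claim: attach}
Let $\mg_0$ have a set of pairwise disjoint edges, called \textbf{rungs}. Suppose every edge of $\mg_0$ lies on a cycle of length at most $L_0$ with any given node, and also with any given rung. If we attach a double tree of depth $h$ to every rung, then every node and every edge lie on a common cycle of length at most $L_0+4h-2$.
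\end{claim}

We have just treated a node and an edge that belong to one double tree together with its rung. In all other cases, we replace whichever of the two is outside $\mg_0$ by its rung, and take a cycle of length at most $L_0$ through the resulting pair. We then replace these rungs, of which there are at most two, by suitable meridians. Each replacement adds $2h-1$ edges, which proves Claim \ref{claim: attach}.

The \textbf{basic region} is a triangle if $D=1$. Otherwise, it is a single edge with an attached double tree of depth $\lfloor D/2\rfloor$ and root degree $q$. Since $4\lfloor D/2\rfloor\le r+2$, it is an $r$-region. It has degrees at most $\Delta$, $\tau=3$, and at least
\begin{equation}
\label{eq: basic}
q^{\lfloor D/2\rfloor}\ge F/\min\{t,q^D\}=F/q^{\theta-1}
\end{equation}
nodes.

\subsection{Large degrees: A region with $F/C^\theta$ nodes}

If $q<48$, the basic region suffices by \eqref{eq: basic}. It also suffices if $r=2$, where $F\le q$. Assume, hence, that $q\ge48$ and $r\ne2$, and put $m=\lfloor q/24\rfloor\ge q/48$.

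\emph{From a core to a region.} Let $d_{\max}=D$ if $r$ is odd and $d_{\max}=D-2$ if $r$ is even. Call $d$ \textbf{admissible} if $1\le d\le d_{\max}$ and $D-d$ is even. Let $d$ be admissible, and let $K$ be a graph with at least two nodes, diameter at most $d$ and degrees at most $6m$. We form $\mg_0$ by replacing each node of $K$ with two copies joined by a rung, and each edge of $K$ with all four edges between the copies.

Let $v$ be a node of $K$, and let $e$ be an edge of $\mg_0$ whose ends are copies of $u_1$ and $u_2$, possibly with $u_1=u_2$. We show that $e$ lies on a cycle of length at most $2d+1$ with either copy of $v$, and on one of length at most $2d+2$ with the rung of $v$. If $v\in\{u_1,u_2\}$, this happens within a complete graph on four nodes. Otherwise, take shortest paths in $K$ from $v$ to $u_1$ and to $u_2$, and remove $v$ from both. Each node occurs at most once on each path. We can therefore lift them to disjoint paths in $\mg_0$ that finish at the two ends of $e$. Their first nodes are adjacent to both copies of $v$, which gives the required cycles.

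Put $h=(D-d)/2$. If $h=0$, then $r+2=2d+1$ and $\mg_0$ is an $r$-region. If $h\ge1$, we attach double trees of depth $h$ and root degree $\lceil q/2\rceil$ to all rungs. By Claim \ref{claim: attach} we obtain an $r$-region, since $(2d+2)+4h-2=2D\le r+2$. In both cases, the degrees in $\mg_0$ end up at most $12m+1+\lceil q/2\rceil\le\Delta$, and the region has at least $|K|q^h/2$ nodes.

\emph{Choice of the core.} Let $d$ be the smallest admissible number with $q^d\ge t$, or $d=d_{\max}$ if there is none. Put $t'=\min\{t,q^d\}$. Then $d\le\theta+1$ and $t'\ge\max\{4,q^{d-2}\}$. Replacing $t$ by $t'$ does not change $F$, because $F=q^{\lceil r/2\rceil}$ already for $t=q^{d_{\max}}$.

If $d=1$, let $K$ be the complete graph on $\max\{2,\lfloor t'/24\rfloor\}$ nodes, so that $t'/48\le|K|\le m$. Then $\tau(\mg_0)=2|K|\le t$, and the region has at least $t'q^{\lfloor D/2\rfloor}/96\ge F/96$ nodes.

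If $d\ge2$, we use a variant of the graph in \cite[Proposition 6]{pvw}. Put
\begin{equation*}
s=\min\left\{m,\ \left\lfloor\sqrt{t'/(4m^{d-2})}\right\rfloor\right\}\ge1 .
\end{equation*}
Let $W$ be the de Bruijn graph on the words of length $d-2$ over $m$ letters. Here, two distinct words are adjacent if one arises from the other by deleting the first letter and appending a letter. It has degrees at most $2m$ and diameter at most $d-2$. With $i,j\in\{1,\dots,s\}$, $\sigma\in W$ and $c\in\{1,\dots,m\}$, the graph $K$ has two kinds of nodes:
\begin{itemize}
\item \textbf{inner} nodes $(i,j,\sigma)$, two of which are adjacent if they differ only in $i$, only in $j$, or only by an edge of $W$;
\item \textbf{outer} nodes $[i,\sigma,c]$, each adjacent to $(i,j,\sigma)$ and $(j,i,\sigma)$ for all $j$.
\end{itemize}
The degrees are at most $2s+4m\le6m$. Two inner nodes are within distance $d$. From $[i,\sigma,c]$ we reach any $(i,j,\sigma')$ in at most $d-1$ steps, and one more step leads to any $(i',j,\sigma')$ or $[j,\sigma',c']$. Hence, $K$ has diameter at most $d$.

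No two outer nodes are adjacent. Thus, $\mg_0$ has a tree decomposition in which each bag holds the copies of all inner nodes and of one outer node. This gives $\tau(\mg_0)\le2s^2m^{d-2}+2\le t$. Finally,
\begin{equation*}
|K|\ge sm^{d-1}\ge\min\left\{m^d,\ \tfrac14\sqrt{t'm^d}\right\}\ge\frac{\sqrt{t'q^d}}{4\cdot48^d},
\end{equation*}
so the region has at least $\sqrt{t'q^D}/(8\cdot48^d)\ge F/C^\theta$ nodes.

\subsection{Fixed degree: A region with $F/(\log_2t)^{C_\Delta}$ nodes}
\label{app: fixed}

For fixed degree, reserving edges at every node of the core would lose a power of $t$. We instead create attachment points on a sparse random set of edges. In this subsection, implicit constants depend on $\Delta$, $n$ is a large even integer, and $\eta\equiv\log\log n$.

With probability tending to one, a random $\Delta$-regular graph on $n$ nodes has diameter $d_0\le\log_q(n\log n)+\bigo(1)$ \cite{bollobas}, and each of its balls of radius $\lfloor\frac15\log_qn\rfloor$ contains at most one cycle \cite[Lemma 2.1]{lubetzky}. Fix a graph $R$ with both properties. Note that $d_0\ge\log_q(n/3)$.

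\emph{Local trees.} Put $\ell=\lceil3\log_q\ln n\rceil+2=\bigo(\eta)$. For an edge $e$ of $R$, run a breadth-first search from both ends of $e$ simultaneously, up to depth $\ell$. This gives two disjoint trees, the \textbf{trees of $e$}. Apart from their edges and $e$, at most one edge of $R$ joins two of their nodes. Hence, all nodes at depth less than $\ell$ have $q$ children, except for at most two that have $q-1\ge1$. Each tree therefore has at least $q^{\ell-2}\ge(\ln n)^3$ edges.

\emph{Marking.} Mark each edge of $R$ independently with probability $1/d_0$. Let $M$ be the number of marked edges, and $\bar M=\Delta n/(2d_0)$ its mean. A given tree has no marked edge with probability at most $\exp(-(\ln n)^3/d_0)=o(1/n)$. Thus, with probability tending to one, both trees of every edge contain a marked edge, and $\bar M/2\le M\le2\bar M\le n$.

For each pair of distinct edges, fix a shortest path between them. It contains neither of them and has at most $d_0$ edges. Call the pair \textbf{bad} if both edges are marked and the path has at least $32$ marked edges. By Markov's inequality, the expected number of ordered bad pairs is at most $\bar M^2/32$. With probability at least $1/2$, there are then at most $\bar M^2/16$ of them. We fix a marking with all these properties. It has at most $M^2/4$ ordered bad pairs.

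\emph{Grouping.} Put $g=\lceil3\log_2n\rceil$. Order the marked edges at random and cut the list into \textbf{groups} of prescribed sizes between $g$ and $2g$. Given two groups, reveal their first $g$ members in pairs, one from each group. Conditioned on the earlier pairs, each pair is bad with probability at most $M^2/(4(M-2g)^2)\le1/2$. All $g$ pairs are thus bad with probability at most $n^{-3}$. By the union bound, we can fix a grouping such that any two groups contain a pair, one edge from each, that is not bad.

\emph{The core.} We obtain $K$ from $R$ as follows. Subdivide each marked edge twice. Join the first new node to a further new node of degree one, a \textbf{terminal}, and call the second new node a \textbf{link}. For each group, add a tree of depth $\bigo(\eta)$ whose leaves are the links of the group and whose inner nodes are new and have two children each. Then $K$ has at most $5n$ nodes and degrees at most $\Delta$. It has two further properties.

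\begin{itemize}
\item[(I)] Every edge of $K$ lies on a path of length $\bigo(\eta)$ between two terminals.
\end{itemize}
Indeed, take an edge $e$ of $R$. From each end of $e$, descend its tree towards a marked edge, enter the first marked edge on the way, and stop at its terminal. Together with $e$, subdivided or not, these two disjoint paths form a path between terminals. If $e$ is marked, we cover the edge at its terminal by starting there and using just one of the two trees. An edge in the tree of a group lies on a path between two links, which we extend to their terminals.

\begin{itemize}
\item[(II)] The diameter of $K$ is at most $d_0+\bigo(\eta)$.
\end{itemize}
Indeed, by (I), each node is within distance $\bigo(\eta)$ of a link, and hence of all links in some group. Any two groups contain a pair that is not bad, and the links of that pair are within distance $d_0+\bigo(1)$.

\emph{Short cycles.} Let $\mg_0$ consist of two copies of $K$, with a rung between the two copies of each terminal. A path between terminals in $K$ has a \textbf{double} in $\mg_0$, the cycle formed by its two copies and two rungs. We project each edge of $\mg_0$ to $K$, sending a rung to the edge at its terminal. An edge lies on the double of every path between terminals that contains its projection.

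Take two edges of $\mg_0$, and paths $Q_1,Q_2$ as in (I) through their projections. If $Q_1$ and $Q_2$ meet, their doubles share at least two nodes. Their union is then $2$-connected and has $\bigo(\eta)$ nodes, so it contains a cycle of length $\bigo(\eta)$ through both edges. If $Q_1$ and $Q_2$ are disjoint, join them by a shortest path. Its ends split each $Q_i$ in two, and we keep the part that contains the projection. This gives a path between terminals whose double contains both edges. By (II), any two edges of $\mg_0$ therefore lie on a cycle of length at most
\begin{equation*}
L_0=2\log_qn+\bigo(\eta).
\end{equation*}

\emph{Choice of parameters.} Put $t'=\min\{t,q^D\}$, so that $F\le\sqrt{t'q^D}$. If $t'$ is below a large constant depending on $\Delta$, the basic region suffices by \eqref{eq: basic}. Otherwise, choose an even $n$ within a factor of $2$ of $t'/(\log t')^A$, where $A=A(\Delta)$ is large enough that $10n\le t$ and $L_0\le2\log_qt'-2$. Attach to each rung a double tree with root degree $1$ and depth
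\begin{equation*}
h=1+\lfloor(D-\log_qt')/2\rfloor .
\end{equation*}
Then $L_0+4h-2\le2D\le r+2$, so we obtain an $r$-region by Claim \ref{claim: attach}. The ends of the rungs have degree $3$, so all degrees are at most $\Delta$. As $\mg_0$ has at most $10n\le t$ nodes, we have $\tau\le t$. Since $M=\Omega(n/\log n)$, the number of nodes is at least
\begin{equation*}
Mq^{h-1}\ge\frac Mq\sqrt{\frac{q^D}{t'}}\ge\frac{\sqrt{t'q^D}}{(\log_2t)^{C_\Delta}}\ge\frac{F}{(\log_2t)^{C_\Delta}}.
\end{equation*}
This completes the proof of Claim \ref{claim: tight}.

\section{Consequences of the trade-off}
\label{app: consequences}

\subsection{Proof of Claim \ref{claim: triangle}}

The conditions are necessary by Claim \ref{claim: lower} and $1\le\tau\le b$. For sufficiency, note that $0\le2\beta-\gamma\le1$, and put
\begin{equation*}
D'=\max\{1,\lfloor(2\beta-\gamma)(D-1)\rfloor\},\qquad r'=2D'-1\le r,\qquad t=4+\lfloor q^{\gamma D}\rfloor .
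\end{equation*}
Take a region attaining $b_{\max}(\Delta,r',t)$. It also fulfills the loop bound $r$. As $0\le\gamma\le\beta$, the corresponding value of $F$ is $q^{\beta D+\bigo(1)}$, so Claim \ref{claim: tight} gives $b=q^{\beta D+o(D)}$. Its effective size with respect to $r'$ is at least $b^2/q^{D'}=q^{\gamma D+o(D)}$. Claim \ref{claim: lower}(a) and $1\le\tau\le t$ now give $\tau=q^{\gamma D+o(D)}$.

\subsection{Proof of Claim \ref{claim: minors}}

Let the graph have $b$ nodes, and define $w$ by \eqref{eq: w}. We must show that $w\le CP^2$, so we may assume $w\ge1$. Replacing each node of $K_p$ by a path on $p-1$ nodes shows that $K_p$ is a minor of a graph with fewer than $p^2$ nodes and degrees in $\{2,3\}$. Claim \ref{claim: lower}(b) thus forces $w<2^{17}p^2\lambda^2$. Since $\lambda^2\le C\sqrt w$, we get $w\le Cp^4$. Hence, $\lambda\le C(1+\log_qp)$ and $w\le CP^2$.

For the example, apply Appendix \ref{app: fixed} with $r=2D-1$ and $t=\max\{4,\lfloor p^2/(2\Delta)\rfloor\}$. The region has diameter at most $D$ and the stated size. If it is the basic region, as it is for $t=4$, it has no $K_4$ minor. Otherwise, $\mg_0$ has at most $\Delta t/2\le p^2/4<\binom p2$ edges. It then has no $K_p$ minor, and attaching double trees creates none.

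\section{LDGS networks: Proof of Claim \ref{claim: ldgs}}
\label{app: ldgs}

Consider the equivalence relation on $\me$ generated by lying on a common short cycle. We regard its \textbf{classes} as subgraphs. Each short cycle lies within one class.

We first show that each class $B$ with more than one edge is an $r$-region. Fix a node $i$ of $B$. An edge of $B$ at $i$ lies on a short cycle, which passes through $i$. Suppose that $e$ lies on a short cycle $c$ through $i$, and that $e$ and $e'$ lie on a short cycle $c'$. The union $c\cup c'$ is $2$-connected and has at most $2r+2$ nodes, so $e'\in N_i^{(2r)}=N_i^{(r)}$. Hence, either $e'$ lies on a short cycle through $i$, or $i$ is an end of $e'$ and $c'$ is such a cycle. By induction, every edge of $B$ lies on a short cycle through $i$. It also follows that $N_i$ is the union of the classes that contain $i$.

Two classes cannot share two nodes. Otherwise, each contains a path of length at most $D$ between these nodes. The union of the two paths contains a cycle of length at most $2D\le r+2$ with edges from both classes, which is impossible.

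Let $i\ne j$ be nodes of a class $B$. We show that $N_i\cap N_j=B$. An edge in $N_i\cap N_j$ belongs to a class containing $i$ and $j$, which must be $B$. Suppose a node $k\notin B$ lies in $N_i\cap N_j$. Then there are classes $B'\ni i,k$ and $B''\ni j,k$, and the three classes are distinct. Shortest paths within them form a cycle through $i$, $j$ and $k$ of length at most $3D\le2r+2$. Some edge of $B''$ then lies in $N_i^{(2r)}=N_i^{(r)}$, so $i\in B''$. Hence, $B$ and $B''$ share two nodes, a contradiction.

The neighborhoods intersections are thus exactly the classes. The general NIB-method \cite[Section VII]{hack} goes through the intersections in some order and discards the factors it has already met. Since the classes share no edges, each class contributes in full when it is first met, and contributes a constant afterwards. The method therefore reduces to \eqref{eq: nib}.

Finally, let all factors outside a class $B$ equal $1$, and let $Z>0$. The messages sent by the other classes are then uniform, and $m_{B\to i}$ is the exact marginal of $i$ for each $i\in B$. Outside $B$, both the true and the inferred marginals are uniform. Hence, all inferred marginals are exact.

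\end{document}
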